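# Annealed Variational Rejection Sampling and the Cost of a Tight Evidence Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational bounds such as annealed importance sampling (AIS) lower bound the log evidence whether or not their Markov chains mix. They converge slowly, however. Even with exact samplers, a gap $\varepsilon$ takes about $L^2/\varepsilon$ transitions, where $L$ is the thermodynamic length of the annealing path. We show that unconditional validity does not require this cost. Applying Variational Rejection Sampling at each temperature, and estimating its log normalizers from rejection counts, gives a bound that has a deterministic budget and is valid for arbitrary invariant kernels. Suppose that the log weight has finite second moments, the kernels mix from a warm start in $m$ steps, and the schedule is suitably tuned. Then gap $\varepsilon$ costs $m(1+L)$ transitions, up to a factor polylogarithmic in $1/\varepsilon$ and those moments.

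We also prove a converse for always-valid procedures that see states only through their log weights and have polynomially bounded output. In this class the linear dependence on $L$ is optimal up to logarithms, for every model in which $L$ exceeds a polylogarithmic threshold. For log-normal weights and exact samplers, AIS is asymptotically optimal in the class at budgets $o(L/\sqrt{\log L})$, whereas $O(L\sqrt{\log L})$ transitions make the gap vanish.

## 1 Introduction

Hybrid variational methods use the target density to improve a tractable proposal. One family is built on annealed Markov chains (Neal, 2001; Salimans et al., 2015; Geffner and Domke, 2021; Zhang et al., 2021). These methods scale to high dimensions, but their auxiliary variables loosen the bound. Variational Rejection Sampling (VRS; Grover et al., 2018) needs no auxiliary variables, but closing its gap typically takes a number of proposals exponential in the dimension.

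Jankowiak and Phan (2023) made VRS practical for continuous latent variables. They found it surprisingly competitive with annealed bounds and suggested using it as a component of other hybrid methods. Their comparison raises a basic question: how much computation does a tight evidence bound require, if the bound must stay valid when the sampler fails?

We answer this question, up to logarithms, for black-box tempering. The usual annealed bounds are *Monte Carlo objectives*, that is, expected logarithms of unbiased evidence estimates. Such an objective is tight only if a single run estimates the evidence accurately. The VRS objective need not be estimated in this way, because its intractable term is the *logarithm* of an acceptance rate, and the rejection sampler supplies an unbiased estimate of that logarithm. The resulting noise does not loosen the bound.

Our contributions are as follows.

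1. We introduce Annealed Variational Rejection Sampling (AVRS), which is valid with no mixing assumption (Prop. 1).
2. Under moment and warm-start assumptions, and with a tuned schedule, we show that its cost is nearly linear in $L$ and polylogarithmic in $1/\varepsilon$ (Theorem 2). No black-box Monte Carlo objective can achieve this (Prop. 3).
3. We prove a nearly matching lower bound for all valid black-box procedures with polynomially bounded output (Theorem 4 and Cor. 5).

For $D$ independent, identically distributed coordinates, $L$ is proportional to $\sqrt D$. The number of mixing times needed thus falls from $D/\varepsilon$ to $\sqrt D\,\mathrm{polylog}(D/\varepsilon)$.

## 2 Problem setting

Fix a model $p(x,z)$ and a proposal $q(z)$. Write $\ell(z)=\log p(x,z)-\log q(z)$ for the log weight and $Z=p(x)=\mathbb E_qe^{\ell}$ for the evidence. For $\beta\in[0,1]$ let

$$\psi(\beta)=\log\mathbb E_qe^{\beta\ell},\qquad \pi_\beta(dz)=e^{\beta\ell(z)-\psi(\beta)}q(dz),$$

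so that $\pi_0=q$ and $\pi_1$ is the posterior. An **instance** is a triple $(q,\ell,\{P_\beta\})$ on a standard Borel space, where $\mathbb E_q|\ell|<\infty$, $Z<\infty$, and each $P_\beta$ is a $\pi_\beta$-invariant Markov kernel.

A **$Q$-call procedure** makes at most $Q$ calls on every run, and may be adaptive and randomized. A call either draws a state from $q$ or applies some $P_\beta$ to a previously generated state. The procedure observes only the log weights of its states, and returns a number $\hat{\mathcal L}$. Its variational gap is

$$\Delta=\log Z-\mathbb E\hat{\mathcal L}.$$

We say that the procedure is

- **valid** if $\Delta\ge0$ on every instance;
- a **Monte Carlo objective** if $\mathbb Ee^{\hat{\mathcal L}}\le Z$ on every instance;
- **$B$-bounded**, for $B\ge1$, if $|\hat{\mathcal L}|\le B(1+\max_i|\ell_i|)$, where the $\ell_i$ are the observed log weights.

Like any variational method, a procedure may be tuned to the instance of interest, provided it stays valid on all others. We do not charge for tuning, in either the upper or the lower bounds.

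Quantitative results assume that $\mathbb E_q\ell^2+\mathbb E_{\pi_1}\ell^2\le R^2$ for some $R\ge3$. The law of $\ell$ increases stochastically with $\beta$, so $\mathbb E_{\pi_\beta}\ell^2\le R^2$ for all $\beta$, and $|\log Z|\le R$. Our costs depend on $R$ only through its logarithm. The **thermodynamic length** is

$$L=\int_0^1\sigma(\beta)\,d\beta\le R,\qquad \sigma(\beta)^2=\psi''(\beta)=\mathrm{Var}_{\pi_\beta}(\ell).$$

By Cauchy–Schwarz, $L^2\le \mathrm{KL}(q\|\pi_1)+\mathrm{KL}(\pi_1\|q)$. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

## 3 Background

### 3.1 Annealed importance sampling

Take a schedule $0=\beta_0<\dots<\beta_n=1$ and put $\delta_k=\beta_k-\beta_{k-1}$. AIS draws $z_1\sim q$ and $z_k\sim P_{\beta_{k-1}}(z_{k-1},\cdot)$, and returns $\sum_k\delta_k\ell(z_k)$. It is a $1$-bounded Monte Carlo objective. With exact samplers and an optimized schedule, its gap is asymptotically $L^2/(2n)$ (Grosse et al., 2013).

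### 3.2 Variational Rejection Sampling

VRS accepts a draw from $q$ with probability $a(z)$. The accepted sample has law $r=qa/\bar a$, where $\bar a=\mathbb E_qa$, and the corresponding evidence lower bound (ELBO) is

$$\mathbb E_r[\ell-\log a]+\log\bar a.$$

Let $J$ count the rejections before the first acceptance, and let $H_j=\sum_{i=1}^j1/i$, with $H_0=0$. Then

$$\mathbb E H_J=-\log\bar a. \tag{1}$$

This identity is the basis of inverse binomial sampling (DeGroot, 1959; van Opheusden et al., 2020).

## 4 Annealed Variational Rejection Sampling

AVRS moves from $\beta_{k-1}$ to $\beta_k$ by rejection sampling. Its proposal and acceptance probability are

$$M_k=P_{\beta_{k-1}}^m,\qquad a_k(z,z')=\min\left\{1,\ e^{\delta_k(\ell(z')-\ell(z))-1}\right\}.$$

The current state sets the rejection threshold, so no threshold needs to be tuned. We use a clipped exponential in place of the usual logistic function because it is exactly proportional to the incremental weight on typical states.

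> **Algorithm 1 (AVRS).** Input: a schedule, a chain length $m\ge1$, a rejection allowance $K\ge0$, and $\eta\in(0,1/2]$.
>
> 1. Draw $z_0\sim q$ and set $b=K$.
> 2. For $k=1,\dots,n$, set $J_k=0$ and repeat the following until $z_k$ is defined.
>    - Draw $z'\sim M_k(z_{k-1},\cdot)$.
>    - If $b=0$, set $z_k=z'$ and $\alpha_k=1$. The stage is *forced*.
>    - If $b>0$, *accept* with probability $a_k(z_{k-1},z')$, setting $z_k=z'$ and $\alpha_k=a_k(z_{k-1},z')$. On rejection, increase $J_k$ by one and decrease $b$ by one.
> 3. Compute $Y=\sum_{k=1}^n\big(\delta_k\ell(z_k)-\log\alpha_k-H_{J_k}\big)$.
> 4. Return $\hat{\mathcal L}=\max\{Y+\log(1-\eta),\ \ell(z_0)-K+\log\eta\}$. Also return $\hat z=z_n$ if the first term is the larger, and $\hat z=z_0$ otherwise.

Once the allowance is spent, the algorithm continues as AIS. It therefore makes at most $Q=1+m(n+K)$ calls. Step 4 is a form of defensive mixture (Hesterberg, 1995) that limits the effect of a rare bad run.

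**Proposition 1.** *For every choice of inputs, AVRS is valid and $Q$-bounded. On every instance,*

$$\mathrm{KL}\big(\mathrm{law}(\hat z)\,\|\,\pi_1\big)\le\Delta,\qquad \mathbb E e^{\lambda(\hat{\mathcal L}-\log Z)}\le e^{4n\lambda^2}\quad(0\le\lambda\le\tfrac14),$$

*and $\mathbb E|\hat{\mathcal L}-\log Z|\le4\sqrt n+\Delta$.*

See Appendix A for the proof. The gap thus controls the quality of the returned sample. The exponential moment also gives lower confidence limits for $\log Z$ that need no mixing assumption.

## 5 Convergence analysis

We say that the kernels are **$(m,\eta)$-mixing** if $\|\nu P_\beta^m-\pi_\beta\|_{\rm TV}\le\eta$ for every $\beta$ and every probability measure $\nu\le2\pi_\beta$. For reversible kernels with absolute spectral gap at least $1/\tau$, it suffices to take $m=\lceil\tau\log(1/\eta)\rceil$.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $\varepsilon\in(0,1]$ and $\eta=(\varepsilon/R)^{C_0}$, and suppose that the kernels are $(m,\eta)$-mixing. Then there are a schedule and an allowance for which AVRS has $\Delta\le\varepsilon$ and makes at most*

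$$C\,m\,(1+L)\log^2(R/\varepsilon)$$

*calls. Given any function $\bar\sigma\ge\sigma$, these inputs can be computed from $(\bar\sigma,R,\varepsilon)$ alone, with $\int_0^1\bar\sigma$ replacing $L$ in the cost.*

The proof is in Appendix B. We choose the schedule so that each incremental weight lies within a constant factor of its mean, except with probability $\eta$. Each rejection step is then almost exact and has a constant acceptance rate. By (1), estimating its log normalizer adds no bias.

## 6 Lower bounds

Given $(q,\ell)$ and $\tau\ge1$, the **ideal instance with relaxation time $\tau$** has kernels

$$P_\beta(z,\cdot)=(1-1/\tau)\,\delta_z+(1/\tau)\,\pi_\beta .$$

For $\tau=1$ these are exact samplers.

Let $\mu_\beta$ be the law of $\ell$ under $\pi_\beta$. A **thermometer of span $S\ge0$** is a function $h:\mathbb R\to\mathbb R$ whose means $s(\beta)=\mu_\beta(h)$ satisfy $s(0)=0$, $s(1)=S$, and

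$$\mu_\beta\big(e^{\lambda(h-s(\beta))}\big)\le e^{\lambda^2/2}\qquad\text{for all }\beta\in[0,1],\ \lambda\in\mathbb R. \tag{2}$$

In Appendix C.1 we show that every model satisfying our moment assumption has a thermometer with

$$S\ge cL/\sqrt{\log R}-C. \tag{3}$$

A standard change of measure now gives a barrier for Monte Carlo objectives.

**Proposition 3.** *On an ideal instance with $\tau=1$ and a thermometer of span $S$, every $Q$-call Monte Carlo objective has $\Delta\ge S^2/(2Q)$.*

When $L\ge C\sqrt{\log R}$, these objectives therefore need at least $cL^2/(\varepsilon\log R)$ calls to reach gap $\varepsilon$. Theorem 2 crosses this barrier. Our second main result shows that no valid procedure with polynomially bounded output can cross it much earlier.

**Theorem 4.** *Consider an ideal instance with relaxation time $\tau$ and a thermometer of span $S$. Put $\eta=(12BRQ)^{-2}$ and $u=\sqrt{2\log(2/\eta)}$. Let $N=Q$ if $\tau=1$, and $N=\lceil2Q/\tau+\log(1/\eta)\rceil$ otherwise. If $S\ge4Nu$, then every valid, $B$-bounded, $Q$-call procedure has*

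$$\Delta\ge\frac{(S-4Nu)^2}{2N}-1.$$

The proof, in Appendix C.3, constructs a decoy instance with reversible kernels. For $Q$ calls the decoy looks like the ideal instance, but its evidence is far smaller. A valid procedure must allow for it.

**Corollary 5.** *Let $L\ge C\log^2(R\tau)$ and $\varepsilon\in(0,1]$. Let $Q^*$ be the least $Q$ for which some valid, $Q$-bounded, $Q$-call procedure has gap at most $\varepsilon$ on the ideal instance with relaxation time $\tau$. Then*

$$\frac{c\,\tau L}{\log(R\tau)}\le Q^*\le C\,\tau L\log^3(R/\varepsilon).$$

*AVRS attains the upper bound for all reversible kernels with absolute spectral gap at least $1/\tau$.*

The corollary holds for each such model separately. Some restriction on the output is necessary: Appendix C.4 gives a valid three-call procedure with zero gap whose output is exponentially large in $\ell$.

## 7 Related Work

VRS is due to Grover et al. (2018). Jankowiak and Phan (2023) gave a pathwise gradient for it and bounded its gap as a function of the threshold. Forcing acceptance after a fixed number of trials appears in Bauer and Mnih (2019).

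Rejection steps within sequential importance sampling go back to rejection control (Liu et al., 1998; Peters et al., 2012). The closest method to ours is Variational Rejection Particle Filtering (Sharma et al., 2021), which applies VRS along a state-space model. Our analysis uses path weights of the same kind. That method estimates acceptance rates by sample averages, so it is a Monte Carlo objective. The individual ingredients of Algorithm 1 are thus known. Our contribution is to combine them with (1) along a tempering path and to determine the resulting complexity.

Thermodynamic length governs dissipation in physics (Salamon and Berry, 1983) and the efficiency of annealing (Grosse et al., 2013). Syed et al. (2024) identify $L^2$ as a barrier for the variance of annealed sequential Monte Carlo, under an idealized model of mixing. Guo et al. (2025) give non-asymptotic guarantees for AIS. Zhang et al. (2021) prove a polynomial rate for differentiable AIS on linear Gaussian models.

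Short cooling schedules are due to Štefankovič et al. (2009). Lower bounds for estimating partition functions from exact samples appear in Kolmogorov (2018) and Guo et al. (2026), and Prop. 3 is in that tradition. Theorem 4 concerns a different obstruction, namely that the kernels cannot be trusted.

Rejection corrections also yield high-accuracy samplers (Chen et al., 2026). Unbiased estimators of $\log Z$ are available from coupled chains (Rischard et al., 2018) and from randomized truncation (Luo et al., 2020). These estimators have unbounded running times and need mixing or moment conditions. AVRS has a deterministic budget and uses such conditions only for tightness.

## 8 Examples

Proofs for this section are in Appendix D.

### 8.1 Log-normal weights

Log-normal weights are the usual idealization of a high-dimensional problem.

**Corollary 6.** *Let $\ell\sim\mathcal N(-L^2/2,L^2)$ under $q$, with $L\ge2$, and let the kernels be exact samplers.*

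**(A)** *AIS with the uniform schedule has gap $L^2/(2Q)$, and no $Q$-call Monte Carlo objective does better.*

**(B)** *Let $L\to\infty$ with $Q=o(L/\sqrt{\log L})$ and $B=L^{O(1)}$. Every valid, $B$-bounded, $Q$-call procedure has gap at least $(1-o(1))L^2/(2Q)$.*

**(C)** *For $\varepsilon\in(0,1]$, AVRS with a uniform schedule reaches gap $\varepsilon$ in at most $C\big(L\sqrt{\log(L/\varepsilon)}+\log(L/\varepsilon)\big)$ calls.*

Below the threshold, AIS is optimal even in its leading constant. At a sufficiently large multiple of $L\sqrt{\log L}$ calls, its gap is still of order $L/\sqrt{\log L}$, while the gap of AVRS is at most $L^{-10}$.

### 8.2 Log-concave posteriors

**Corollary 7.** *Let $V=-\log p(x,\cdot)$ be twice continuously differentiable on $\mathbb R^D$ and minimized at $0$, with $I\preceq\nabla^2V\preceq\kappa I$. Take $q=\mathcal N(0,I)$ and lazy Metropolis-adjusted Langevin (MALA) kernels. For $\varepsilon\in(0,1]$, with inputs depending only on $(\kappa,D,\varepsilon)$, AVRS reaches gap $\varepsilon$ in at most $C\kappa D\log^6(3\kappa D/\varepsilon)$ evaluations of $V$ and $\nabla V$.*

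By Prop. 1, the same algorithm remains a lower bound when the assumptions on the Hessian and the minimizer are false.

## 9 Discussion

For black-box tempering, a tight evidence bound costs about $L$ mixing times, although a tight Monte Carlo objective costs about $L^2$. The saving concerns the gap, which is a bias. A single AVRS run can still fluctuate on the scale $\sqrt n$, so a precise numerical value of $\log Z$ requires averaging.

Several questions remain open. We have not analyzed how to learn the schedule, and we have not evaluated AVRS empirically. Our lower bounds do not cover methods that inspect states or gradients directly, such as learned transports or uncorrected Hamiltonian annealing. Finally, training the proposal through AVRS calls for low-variance gradients. The pathwise identity of Jankowiak and Phan (2023) is a natural starting point.

## A Proof of Proposition 1

Let $\mathbb E_k$ denote expectation given the history before stage $k$, and let $b_k$ be the allowance remaining at that time. Put

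$$\bar a_k=\int a_k(z_{k-1},z')M_k(z_{k-1},dz')>0.$$

Define

$$(\omega_k,\xi_k)=\begin{cases}(\bar a_k/\alpha_k,\ -H_{J_k}-\log\bar a_k)&\text{if stage }k\text{ accepts},\\ (1,\ -H_{J_k})&\text{if it is forced}.\end{cases}$$

Then

$$Y=\log\tilde Z+\Xi,\qquad \tilde Z=\prod_k\omega_ke^{\delta_k\ell(z_k)},\qquad\Xi=\sum_k\xi_k\ge-\sum_kJ_k\ge-K.$$

### A.1 The path weight

Given acceptance, $z_k$ has density $a_k(z_{k-1},\cdot)/\bar a_k$ with respect to $M_k(z_{k-1},\cdot)$. Given a forced stage, its law is $M_k(z_{k-1},\cdot)$. Hence $\mathbb E_k[\omega_kg(z_k)]=M_kg(z_{k-1})$ for every $g\ge0$. Since $M_k$ preserves the measure $e^{\beta_{k-1}\ell}q$, induction on $k$ gives

$$\mathbb E[\tilde Zg(z_n)]=Z\,\pi_1(g). \tag{4}$$

### A.2 The counting noise

Condition on the history before stage $k$, and drop the index. We can write $J=\min(J^*,b)$, where $J^*$ is the number of failures before the first success in trials with success probability $\bar a$. The stage is forced exactly when $J^*\ge b$. Put $\xi^*=-H_{J^*}-\log\bar a$.

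Let $X$ be a sum of $J^*+1$ independent standard exponential variables. Then $\bar aX$ is standard exponential, and $\mathbb E[\log X\mid J^*]=H_{J^*}-\gamma$, where $\gamma$ is Euler's constant. Therefore

$$\xi^*=\mathbb E[-\log(\bar aX)-\gamma\mid J^*].$$

This gives $\mathbb E\xi^*=0$, which is (1). By Jensen's inequality, for $0\le\lambda\le1/2$,

$$\mathbb Ee^{\lambda\xi^*}\le e^{-\gamma\lambda}\Gamma(1-\lambda)=\exp\sum_{j\ge2}\frac{\zeta(j)\lambda^j}{j}\le e^{2\lambda^2}.$$

On $\{J^*<b\}$ we have $\xi=\xi^*$. On $\{J^*\ge b\}$ we have $\xi=-H_b$, while memorylessness and (1) give

$$\mathbb E[\xi^*\mid J^*\ge b]=-\mathbb E[H_{b+J^*}-H_{J^*}]\in[-H_b,0].$$

Thus $\xi\le\mathbb E[\xi^*\mid J]\le\xi+H_b\mathbf 1\{\text{forced}\}$. Only the first forced stage can have $b_k>0$. Applying Jensen's inequality again and iterating over the stages, we obtain

$$-H_K\,\mathbb P(\text{some stage is forced})\le\mathbb E\,\Xi\le0,\qquad \mathbb Ee^{\lambda\Xi}\le e^{2n\lambda^2}\quad(0\le\lambda\le\tfrac12). \tag{5}$$

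### A.3 Conclusion

Since $\Xi\ge-K$, every $g\ge0$ satisfies

$$e^{\hat{\mathcal L}-\Xi}g(\hat z)\le(1-\eta)\tilde Zg(z_n)+\eta e^{\ell(z_0)}g(z_0).$$

By (4),

$$\mathbb E[e^{\hat{\mathcal L}-\Xi}g(\hat z)]\le Z\,\pi_1(g). \tag{6}$$

The variable $\hat{\mathcal L}$ is integrable, by (5), (6) and the bound $\hat{\mathcal L}\ge\ell(z_0)-K+\log\eta$. Take $g=e^\varphi$ with $\varphi$ bounded. Jensen's inequality and $\mathbb E\,\Xi\le0$ give

$$\mathbb E\varphi(\hat z)-\log\pi_1(e^\varphi)\le\Delta.$$

By the Donsker–Varadhan formula, the supremum of the left side is $\mathrm{KL}(\mathrm{law}(\hat z)\|\pi_1)$. In particular, $\Delta\ge0$.

For $0\le\lambda\le1/4$, Cauchy–Schwarz, (5) and (6) give

$$\mathbb Ee^{\lambda(\hat{\mathcal L}-\log Z)}\le\big(\mathbb Ee^{2\lambda(\hat{\mathcal L}-\Xi-\log Z)}\big)^{1/2}\big(\mathbb Ee^{2\lambda\Xi}\big)^{1/2}\le e^{4n\lambda^2}.$$

Taking $\lambda=1/(4\sqrt n)$ and using $t_+\le e^{\lambda t-1}/\lambda$, we get $\mathbb E(\hat{\mathcal L}-\log Z)_+\le2\sqrt n$. The bound on the absolute error follows from $|t|=2t_+-t$.

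Finally, at an accepted stage,

$$\delta_k\ell(z_k)-\log\alpha_k=\max\{\delta_k\ell(z_k),\ \delta_k\ell(z_{k-1})+1\}.$$

Hence $|\hat{\mathcal L}|\le\max_i|\ell_i|+n+K+1$, so AVRS is $Q$-bounded. ∎

## B Proof of Theorem 2

Let $\eta\le1/100$ and $\Lambda=\log(1/\eta)$. Put

$$W_k=\frac{d\pi_{\beta_k}}{d\pi_{\beta_{k-1}}},\qquad G_k=\{|\log W_k|\le\tfrac12\}.$$

Call a schedule **$\eta$-fine** if, for every $k$, the set $G_k$ has probability at least $1-\eta$ under both $\pi_{\beta_{k-1}}$ and $\pi_{\beta_k}$.

### B.1 Short fine schedules exist

**Lemma 8.** *There is an $\eta$-fine schedule with $n\le C(1+\int_0^1\bar\sigma)\,\Lambda\log(R/\eta)$ that depends only on $(\bar\sigma,R,\eta)$.*

*Proof.* Split $[0,1]$ into at most $1+\int\bar\sigma$ blocks, on each of which $\int\bar\sigma\le1$. Fix a block $[t_0,t_1]$, and let $\theta(t)=\min(t-t_0,t_1-t)$.

The $\beta$-derivative of $\sqrt{d\pi_\beta/dq}$ has norm $\sigma(\beta)/2$ in $L^2(q)$. The square root densities at $t_0$ and $t_1$ are therefore within distance $1/2$, so their inner product is at least $7/8$. This yields

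$$\int_{t_0}^{t_1}\theta\,\psi''=\psi(t_0)+\psi(t_1)-2\psi\Big(\frac{t_0+t_1}2\Big)\le2\log\frac87<1. \tag{7}$$

From each end of the block, place grid points at the distances

$$d_0=0,\qquad d_1=\frac{\sqrt\eta}{4R},\qquad d_{i+1}=d_i\Big(1+\frac1{8\Lambda}\Big),$$

stopping at the midpoint, which is also a grid point. This uses at most $C\Lambda\log(R/\eta)$ points.

Consider a step of width $\delta$, and let $\beta$ be either of its endpoints. By the mean value theorem, $\log W=\delta(\ell-\psi'(t))$ for some $t$ in the step. For the first step from either end, Markov's inequality gives

$$\pi_\beta(|\log W|>\tfrac12)\le4\delta^2(2R)^2\le\eta.$$

For any other step, let $d$ be its distance from the nearer end of the block, so that $\delta\le d/(8\Lambda)$. Enlarge the step by $d/2$ on each side. On the enlarged interval $\theta\ge d/2$, so by (7) the oscillation of $\psi'$ there is at most $2/d$. Hence, for $\lambda=\pm d/2$,

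$$\log\pi_\beta\big(e^{\lambda(\ell-\psi'(t))}\big)=\int_\beta^{\beta+\lambda}\big(\psi'(t')-\psi'(t)\big)\,dt'\le1.$$

Chernoff's bound now gives $\pi_\beta(|\log W|>\frac12)\le2e^{1-d/(4\delta)}\le2e\eta^2\le\eta$. ∎

### B.2 Fine schedules give tight bounds

**Lemma 9.** *Suppose that the schedule is $\eta$-fine, the kernels are $(m,\eta)$-mixing, and $K=\lceil9(n+\Lambda)\rceil$. Then*

$$\Delta\le C\sqrt n\,(n+\Lambda+R)\,\eta^{1/4}.$$

*Proof.* **One stage.** Drop the index $k$, and write $\pi=\pi_{\beta_{k-1}}$ and $\pi'=\pi_{\beta_k}$. Every bounded $f\ge0$ satisfies

$$\pi(|Mf-\pi f|)\le2\eta\sup f. \tag{8}$$

To see this, let $E=\{Mf>\pi f\}$ and $\nu=(1+\mathbf 1_E-\pi(E))\pi\le2\pi$. The left side of (8) equals $2(\nu Mf-\pi f)$, so the mixing assumption applies.

Define

$$v(z)=\int\min\{W(z'),eW(z)\}\,M(z,dz')=eW(z)\,\bar a(z).$$

For $z,z'\in G$ the minimum equals $W(z')$. Hence $|v-M(W\mathbf 1_G)|\le e^{3/2}M(\cdot,G^c)$ on $G$. Also $\pi(W\mathbf 1_G)=\pi'(G)\ge1-\eta$. By (8) and invariance,

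$$\int_G|v-1|\,d\pi\le(e^{3/2}+2e^{1/2}+1)\eta\le9\eta.$$

The set $A=\{z\in G:|v(z)-1|\le\sqrt\eta\}$ therefore has $\pi(A^c)\le10\sqrt\eta$. On $A$ we have $\bar a\ge0.9e^{-3/2}\ge1/5$.

Consider the algorithm with an unlimited allowance. Its transition kernel, restricted to moves from $A$ to $G$, is

$$T(z,dz')=\mathbf 1_A(z)\,\frac{M(z,dz')W(z')}{v(z)}\,\mathbf 1_G(z').$$

We have $\pi T\ge(1-\sqrt\eta)\rho$, where

$$\rho(dz')=\int_A\pi(dz)M(z,dz')W(z')\mathbf 1_G(z').$$

By invariance, $\rho\le\pi'$, and $\rho$ has mass at least $1-\eta-e^{1/2}\pi(A^c)$. So the positive part of $\pi'-\pi T$ has mass at most $19\sqrt\eta$.

**The whole path.** The kernels $T_k$ are sub-Markov. By induction, the positive part of $\pi_1-qT_1\cdots T_n$ has mass at most $19n\sqrt\eta$. For the unlimited algorithm, the event

$$\mathcal E_0=\{z_{k-1}\in A_k\text{ and }z_k\in G_k\text{ for all }k\}$$

thus has probability at least $1-19n\sqrt\eta$.

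When $\bar a\ge1/5$, the rejection count satisfies $\mathbb E(9/8)^{J^*}\le2$. Successive conditioning gives

$$\mathbb P\Big(\mathcal E_0,\ \sum_kJ_k^*\ge K\Big)\le2^n(8/9)^K\le\eta.$$

Let $\mathcal E=\mathcal E_0\cap\{\sum_kJ^*_k<K\}$, so that $\mathbb P(\mathcal E^c)\le20n\sqrt\eta$. Run Algorithm 1 with the same randomness. On $\mathcal E$ the two runs coincide and no stage is forced.

**The gap.** On $\mathcal E$ we have $\alpha_k=W_k(z_k)/(eW_k(z_{k-1}))$, and so

$$\omega_ke^{\delta_k\ell(z_k)}=v_k(z_{k-1})\,e^{\psi(\beta_k)-\psi(\beta_{k-1})}.$$

Thus $\tilde Z\ge Z(1-\sqrt\eta)^n$ on $\mathcal E$, which gives $\hat{\mathcal L}\ge\log Z+\Xi-2n\sqrt\eta$. On $\mathcal E^c$ we use the second term of the maximum in step 4. In both cases,

$$\log Z-\hat{\mathcal L}\le-\Xi+2n\sqrt\eta+\mathbf 1_{\mathcal E^c}\big(\Xi_++|\ell(z_0)|+R+K+\Lambda\big).$$

Taking $\lambda=1/(2\sqrt n)$ in (5) shows that $\mathbb E\,\Xi_+^2\le4n$. By (5) and Cauchy–Schwarz,

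$$\Delta\le H_K\mathbb P(\mathcal E^c)+2n\sqrt\eta+\mathbb P(\mathcal E^c)^{1/2}\big(2\sqrt n+2R+K+\Lambda\big).$$

This proves the lemma. ∎

### B.3 Choice of parameters

We may assume that $\bar\sigma\le R$. For $\eta=(\varepsilon/R)^{C_0}$, Lemma 8 gives

$$n\le C\Big(1+\int\bar\sigma\Big)\Lambda^2\le CR\Lambda^2.$$

Lemma 9 then gives $\Delta\le CR^{3/2}\Lambda^3\eta^{1/4}\le CR^{3/2}\eta^{1/5}$. Since $R/\varepsilon\ge3$, this is at most $\varepsilon$ for a sufficiently large absolute constant $C_0$. The number of calls is at most $1+m(n+K)\le Cm(n+\Lambda)$, which proves Theorem 2. ∎

## C Proofs of the lower bounds

### C.1 Construction of a thermometer

If $L=0$, take $h=0$. Otherwise $\psi'$ and $\mathsf L(\beta)=\int_0^\beta\sigma$ are continuous and strictly increasing. Let $\hat\beta(y)$ be the inverse of $\psi'$, extended by $0$ below its range and by $1$ above it. Put $h_0=\mathsf L\circ\hat\beta$.

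Fix $\beta$ and $t>1$. The event $\{h_0\ge\mathsf L(\beta)+t\}$ is empty unless $\mathsf L(\beta')=\mathsf L(\beta)+t$ for some $\beta'\le1$. In that case it equals $\{y\ge\psi'(\beta')\}$. Chernoff's bound with parameter $\beta'-\beta$ shows that its $\mu_\beta$-probability is at most $e^{-\mathcal I}$, where

$$\mathcal I=\int_\beta^{\beta'}(w-\beta)\psi''(w)\,dw.$$

Since $\sigma\le R$, we have $\beta'>\beta+1/R$. By Cauchy–Schwarz,

$$t-1\le\int_{\beta+1/R}^{\beta'}\sigma\le\Big(\mathcal I\int_{\beta+1/R}^{\beta'}\frac{dw}{w-\beta}\Big)^{1/2}\le\sqrt{\mathcal I\log R}.$$

The lower tail is treated symmetrically, so

$$\mu_\beta\big(|h_0-\mathsf L(\beta)|\ge t\big)\le2e^{-(t-1)^2/\log R}\qquad(t>1).$$

Sub-Gaussian tails control the mean and the centered moment generating function (Vershynin, 2018, Prop. 2.5.2 and Lemma 2.6.8). Thus, for an absolute constant $C_1$ and all $\beta,\lambda$,

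$$|\mu_\beta(h_0)-\mathsf L(\beta)|\le C_1\sqrt{\log R},\qquad \mu_\beta\big(e^{\lambda(h_0-\mu_\beta(h_0))}\big)\le e^{C_1^2\lambda^2(\log R)/2}.$$

The function $h=(h_0-\mu_0(h_0))/(C_1\sqrt{\log R})$ satisfies (2) and (3). Its span is nonnegative because $h$ is nondecreasing. ∎

### C.2 Proof of Proposition 3

For $\lambda\ge0$, consider the instance with $q'\propto e^{-\lambda h(\ell)}q$, the same log weight, and exact samplers. Its log weight laws are $\mu'_\beta\propto e^{-\lambda h}\mu_\beta$. By (2),

$$k_\beta:=\mathrm{KL}(\mu_\beta\|\mu'_\beta)=\log\mu_\beta\big(e^{-\lambda(h-s(\beta))}\big)\le\lambda^2/2.$$

Its evidence satisfies $\log Z'=\log Z-\lambda S+k_1-k_0$.

The first call must be a draw from the proposal. By the chain rule, the KL divergence between the two transcripts is at most $k_0+(Q-1)\lambda^2/2$. The Donsker–Varadhan inequality gives

$$\mathbb E\hat{\mathcal L}\le\log\mathbb E'e^{\hat{\mathcal L}}+k_0+(Q-1)\lambda^2/2\le\log Z-\lambda S+Q\lambda^2/2.$$

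Take $\lambda=S/Q$. ∎

### C.3 Proof of Theorem 4

Put $s_*=2Nu$. Call $\beta$ *hot* if $s(\beta)\le s_*$, and *cold* otherwise. Thus $0$ is hot and $1$ is cold. Let

$$F=[-R/\sqrt\eta,\ R/\sqrt\eta],\qquad I_\beta=\{y\in F:|h(y)-s(\beta)|\le u\}.$$

Since $e^{u^2/2}=2/\eta$, Markov's inequality and (2) give $\mu_\beta(I_\beta)\ge1-2\eta$.

**Step 1: levels.** A decoy state is a pair $(y,j)$, consisting of a log weight $y$ and a hidden level $j\in\{0,\dots,N-1\}$. Define

$$g_0(y)=\mathbf 1_F(y)\,\mathbf 1\{h(y)\le s_*+u\},$$

$$g_j(y)=\mathbf 1_F(y)\inf_{\lambda\ge0}\exp\Big\{\tfrac j2(\lambda+u)^2+\lambda u-\lambda|h(y)-s_*|\Big\}\qquad(j\ge1).$$

For $j\ge1$, the function $g_j$ is positive on $F$. For hot $\beta$, we have $g_0=1$ on $I_\beta$.

Suppose that $j\ge1$ or that $\beta$ is cold. Let $\chi\in\{-1,1\}$ satisfy $\chi\,(s(\beta)-s_*)=|s(\beta)-s_*|$. In both cases, for every $\lambda\ge0$,

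$$g_j\le\exp\{\tfrac j2(\lambda+u)^2+\lambda u-\lambda\chi(h-s_*)\}.$$

We integrate this using (2), and note that $e^{\lambda u+\lambda^2/2}=\frac\eta2e^{(\lambda+u)^2/2}$. The result is

$$\mu_\beta(g_j)\le\frac\eta2\exp\Big\{\tfrac{j+1}2(\lambda+u)^2-\lambda|s(\beta)-s_*|\Big\}. \tag{9}$$

For $y\in I_\beta$ we have $|s(\beta)-s_*|\ge|h(y)-s_*|-u$. Substituting this in (9) and minimizing over $\lambda$ gives

$$\mu_\beta(g_j)\le\frac\eta2\,g_{j+1}(y)\qquad(y\in I_\beta). \tag{10}$$

**Step 2: the decoy has small evidence.** Let $c_\beta=\sum_{j<N}\mu_\beta(g_j)$. On the state space $\{(y,j):g_j(y)>0\}$, define

$$q'(dy,j)=g_j(y)\mu_0(dy)/c_0,\qquad\ell'(y,j)=y.$$

Then $\pi'_\beta(dy,j)=g_j(y)\mu_\beta(dy)/c_\beta$ and $Z'=Zc_1/c_0$.

Apply (9) with $\beta=0$ and $\lambda=u$. For $j\ge1$ this gives $\mu_0(g_j)\le\frac\eta2e^{-2(N-1-j)u^2}$. Since $g_0=1$ on $I_0$, we obtain

$$1-2\eta\le c_0\le1+\eta.$$

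Next apply (9) with $\beta=1$ and $\lambda=S/N-3u\ge u$. Here $S-s_*=N(\lambda+u)$. Summing the geometric series over $j$ gives

$$c_1\le\eta\exp\{-N(\lambda^2-u^2)/2\}\le\eta\exp\Big\{-\frac{(S-4Nu)^2}{2N}\Big\}.$$

As $\eta\le c_0$, it follows that

$$\log Z'\le\log Z-\frac{(S-4Nu)^2}{2N}. \tag{11}$$

**Step 3: reversible kernels.** Say that a level $j\le N-2$ is *open* at $\beta$ if $j\ge1$ or $\beta$ is cold. Define a kernel $\tilde P_\beta$ by the following moves. Any remaining probability is assigned to staying in place.

- **Up.** If $j$ is open, move from $(y,j)$ to $(y',j+1)$ according to the measure $(1-\eta)\mathbf 1_{I_\beta}(y')\mu_\beta(dy')$.
- **Down.** If $j$ is open and $y'\in I_\beta$, move from $(y',j+1)$ to $(y,j)$ according to $(1-\eta)g_j(y)\mu_\beta(dy)/g_{j+1}(y')$.
- **Refresh.** If $\beta$ is hot, move from $(y,0)$ to $(y',0)$ according to $g_0(y')\mu_\beta(dy')$.

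By (10), the down move has mass at most $\eta/2$. At level $0$, at most one of the up and refresh moves is available. The total mass from each state is therefore at most one.

Under $\pi'_\beta$, the flow from $(y,j)$ to $(y',j+1)$ and the reverse flow both equal

$$c_\beta^{-1}(1-\eta)\,g_j(y)\mathbf 1_{I_\beta}(y')\,\mu_\beta(dy)\mu_\beta(dy').$$

The refresh flow is also symmetric. So $\tilde P_\beta$ is $\pi'_\beta$-reversible. The decoy uses the kernels $(1-1/\tau)\,\mathrm{Id}+\tilde P_\beta/\tau$.

**Step 4: coupling.** Run the procedure on the ideal instance and on the decoy, using the same internal randomness and the same holding coins. Except with probability $\eta$, at most $N-1$ kernel calls are not held. For $\tau=1$ this is certain, since the first call draws from the proposal. For $\tau>1$ it follows from

$$\mathbb P(\mathrm{Bin}(Q,1/\tau)\ge N)\le e^{(e-1)Q/\tau-N}\le\eta.$$

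The measure $(1-\eta)\mathbf 1_{I_\beta}\mu_\beta$ has mass at least $1-3\eta$ and is dominated by $\mu_\beta$. A draw from $q'$ contains this measure, with $\beta=0$, as a component at level $0$. A non-held decoy call from level $j\le N-2$ contains it as a component at a level at most $j+1$, through the up or refresh move.

At each such call we can therefore make the two log weights agree, using this component, with conditional probability at least $1-3\eta$. While these couplings succeed, the level of each state is at most the number of non-held kernel calls made so far. The first $N-1$ such calls thus start from levels at most $N-2$. Consequently the outputs $\hat{\mathcal L}$ and $\hat{\mathcal L}'$ agree except with probability $4Q\eta$.

**Step 5: expectations.** On the ideal instance, each fresh log weight has conditional second moment at most $R^2$. Hence $(\mathbb E\hat{\mathcal L}^2)^{1/2}\le2BR\sqrt Q$. On the decoy, $|\hat{\mathcal L}'|\le2BR/\sqrt\eta$. Therefore

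$$\mathbb E\hat{\mathcal L}-\mathbb E\hat{\mathcal L}'\le2BR\sqrt Q\sqrt{4Q\eta}+\frac{2BR}{\sqrt\eta}\,4Q\eta=12BRQ\sqrt\eta=1.$$

Validity on the decoy gives $\mathbb E\hat{\mathcal L}'\le\log Z'$. Together with (11), this proves the theorem. ∎

### C.4 The output must be restricted

Fix $Z_0>0$, draw $z_1,z_2,z_3$ independently from $q$, and put $w_i=e^{\ell(z_i)}/Z_0$. Return

$$\hat{\mathcal L}=\log Z_0+(w_1-1)-(w_1-1)(w_2-1)(1+|\log w_3|).$$

For every $t>0$,

$$\log t\ge(t-1)-(t-1)^2\big(1+(-\log t)_+\big).$$

This follows from Taylor's theorem for $t\ge1$, and by comparing power series in $1-t$ for $t<1$. Take $t=Z/Z_0$. Jensen's inequality gives $(-\log t)_+\le\mathbb E|\log w_3|$, so the procedure is valid. Its gap is zero whenever $Z=Z_0$.

## D Proofs of the corollaries

**Corollary 5.** The upper bound is Theorem 2 with $m=\lceil\tau\log(1/\eta)\rceil$, together with Prop. 1.

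For the lower bound, write $w=\log(R\tau)$ and suppose that $Q\le c'\tau L/w$, with $c'\le1$. Then $Q\le\tau R$. In Theorem 4 with $B=Q$, we have $u\le C\sqrt w$ and $N\le2c'L/w+Cw$. By (3) and the assumption on $L$, we also have $S\ge cL/\sqrt w$. If $c'$ is small enough and $L/w^2$ is large enough, then $S\ge8Nu$. Hence $\Delta\ge8Nu^2-1>1$. ∎

**Corollary 6.** Here $Z=1$ and $\mu_\beta=\mathcal N((\beta-\frac12)L^2,L^2)$. We may take $R=L^2$, and $h(y)=y/L+L/2$ is a thermometer of span $L$.

Uniform AIS has mean $Q^{-1}\sum_{k=0}^{Q-1}(k/Q-\frac12)L^2=-L^2/(2Q)$. Together with Prop. 3, this proves (A). Part (B) is Theorem 4 with $u=O(\sqrt{\log L})$.

For (C), let $\eta=(\varepsilon/L)^{C_0}$ and $\Lambda=\log(1/\eta)$, and use $n=\lceil6L\sqrt\Lambda\rceil$ equal steps. At either endpoint of a step, $\log W_k\sim\mathcal N(\pm t^2/2,t^2)$ with $t=L/n\le1/(6\sqrt\Lambda)$. So

$$\mathbb P(|\log W_k|>\tfrac12)\le2e^{-(3/8)^2/(2t^2)}\le\eta,$$

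and the schedule is $\eta$-fine. Lemma 9 with $m=1$ gives $\Delta\le CL^{5/2}\eta^{1/5}$, which is at most $\varepsilon$ for large $C_0$. The cost is at most $C(n+\Lambda)$. ∎

**Corollary 7.** Adding a constant to $\ell$ shifts $\hat{\mathcal L}$ and $\log Z$ equally. We may therefore take $\ell=-U$, where

$$U(z)=V(z)-V(0)-|z|^2/2\in[0,\ \kappa|z|^2/2].$$

Since $\mathbb E_{\pi_1}U^2\le\mathbb E_qU^2$, we can use $R=3\kappa D$.

The potential $V_\beta=|z|^2/2+\beta U$ of $\pi_\beta$ is $1$-strongly convex, $\kappa$-smooth, and minimized at $0$. Hence $\pi_\beta(|z|^2)\le D$, and $\pi_\beta$ satisfies the Poincaré inequality $\mathrm{Var}(f)\le\pi_\beta(|\nabla f|^2)$. It follows that $\mathrm{Var}(U)\le\kappa^2D$ and $\mathrm{Var}(|z|^2/2)\le D$.

The potential of a log-concave density on $\mathbb R^D$ has variance at most $D$ under that density (Fradelizi et al., 2016). Thus $\beta\sigma(\beta)\le2\sqrt D$. We may take

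$$\bar\sigma(\beta)=\sqrt D\min(\kappa,2/\beta),\qquad\int_0^1\bar\sigma\le\sqrt D\,(1+2\log\kappa).$$

By Wu et al. (2022, Theorem 1), lazy MALA on such a potential, with a step size depending only on $(\kappa,D,\eta)$, reaches total variation distance $\eta$ from any start $\nu\le2\pi_\beta$ within $C\kappa\sqrt D\log^3(\kappa D/\eta)$ steps. Substituting this value of $m$ in Theorem 2 completes the proof. ∎
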